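\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Rb}{\bar{\mathbf{R}}}
\newcommand{\Rh}{\hat{\mathbf{R}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathbb{G}}

\title{A posteriori superlinear convergence of block conjugate gradient:\\ a counterexample and two corrected bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the spectral {\it a posteriori} bound for block conjugate gradient stated by Schaerer, Szyld, and Torres [arXiv:2107.10320]. It is true for block size one. We show that it is false for every larger block size, and that no factor depending only on eigenvalues and Ritz values can repair it. We then give short proofs of two replacements, in exact arithmetic and for a block Krylov subspace of full dimension. The first keeps the original factor and perturbs the starting block of the comparison process. It assumes that the selected Ritz values have moved past the undeflated part of the spectrum. The second keeps the comparison process and changes the factor. It assumes that the selected Ritz values are not eigenvalues and that certain inner products do not vanish.
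\end{abstract}

\section{Introduction}
The conjugate gradient method (CG) \cite{HS} for a symmetric positive definite (s.p.d.) system $Ax=b$ often gains speed as the iterations proceed. Van der Sluis and van der Vorst \cite{SV} explained this {\em superlinear} convergence in an {\em a posteriori} manner. Once some extreme Ritz values are near their eigenvalues, the error is at most a modest multiple of the error of a {\em comparison process}, from which the corresponding eigenvectors have been removed. See \cite{VV} for an analogue for GMRES, and \cite{SS} for bounds based on angles between subspaces.

For a system $A\X=\mathbf{B}$ with $s$ right hand sides, one can use O'Leary's block CG \cite{OL}. The main result of Schaerer, Szyld, and Torres \cite[Theorems 3.4 and 3.5]{SST} asserts that its residuals satisfy
\begin{equation}\label{claim}
\|\R_{m+j}\|_{A^{-1}}\le \alpha\,\|\Rb_j\|_{A^{-1}} .
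\end{equation}
Here $\Rb_j$ is the $j$th residual of block CG started from $\R_m$ with some extreme eigenvectors deflated. The factor $\alpha$, given in \eqref{alpha}, depends on the eigenvalues of $A$ and on the Ritz values at step $m$.\footnote{All statements about \cite{SST} refer to its arXiv version. We have not compared it with the journal text.}

Our aim was a simpler proof of \eqref{claim} at full strength. There is no such proof, because {\em \eqref{claim} is false for every $s\ge2$}. In Section~\ref{sec:false} we give the short classical proof for $s=1$, identify the step that does not extend to blocks, and construct counterexamples. In these, $\alpha$ is as close to one as desired, while the ratio of the two sides of \eqref{claim} is unbounded.

We then prove two substitutes, valid for every $s$ when the $m$th block Krylov subspace has full dimension. Each is a different statement from \eqref{claim}.
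\begin{itemize}
\item Suppose that the selected Ritz values lie strictly outside the interval spanned by the undeflated eigenvalues, each on its own side. Then \eqref{claim} holds with factor one after a relative perturbation of $\Rb_0$ of size at most $\alpha-1$ (Theorem~\ref{thm:factor}). This gives \eqref{claim} for $j=0$. For all $j$, it gives the Chebyshev rate of the deflated spectrum with the original factor $\alpha$.
\item Suppose that the selected Ritz values are not eigenvalues and that a nondegeneracy condition holds. Then \eqref{claim} holds with the original comparison process, provided that a scalar rational function in $\alpha$ is replaced by the norm of an $s\times s$ rational matrix whose determinant is that function (Theorem~\ref{thm:process}).
\end{itemize}
Section~\ref{sec:examples} contains examples which can be checked by hand. No result of \cite{SST} is used in our proofs.

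Bold letters denote $n\times s$ matrices, calligraphic letters denote $s\times s$ matrices, and $\I$ is the identity of order $s$. From now on, $\|\X\|=\tr(\X^TA^{-1}\X)^{1/2}$ is the $A^{-1}$-norm, also for single vectors, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The relation $\succeq$ is the positive semidefinite order. All matrices are real and arithmetic is exact.

\section{Block CG}
In this section we collect the facts about block CG that we need. Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\dots,v_n$.

\subsection{Optimality and Ritz values}
Let $K_\ell\subseteq\mathbb{R}^n$ be the span of the columns of $\R_0,A\R_0,\dots,A^{\ell-1}\R_0$. In classical block CG \cite{OL}, each column of $\R_\ell$ is the vector of least norm in $r_0+AK_\ell$, where $r_0$ is the same column of $\R_0$. Equivalently, it is the unique vector in $r_0+AK_\ell$ which is orthogonal to $K_\ell$ in the Euclidean inner product. We take this as the definition of the residuals.

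We fix $m\ge1$ and assume throughout that $\dim K_m=ms$. The Ritz values $\theta_1\le\dots\le\theta_{ms}$ are the eigenvalues of the compression of $A$ to $K_m$, and the Ritz vectors are its orthonormal eigenvectors. By Cauchy's interlacing theorem,
\begin{equation}\label{interlace}
\lambda_l\le\theta_l\le\lambda_{n-ms+l},\qquad l=1,\dots,ms .
\end{equation}

\subsection{Block residual polynomial}
Let $\G_\ell$ be the set of matrix polynomials $\Upsilon(\eta)=\sum_{i=0}^{\ell}\eta^i\mathcal{C}_i$ with $\mathcal{C}_0=\I$, and write $\Upsilon(A)\circ\X=\sum_i A^i\X\mathcal{C}_i$. Directly from the definitions,
\begin{equation}\label{rows}
v_i^T(\Upsilon(A)\circ\X)=v_i^T\X\,\Upsilon(\lambda_i),
\qquad
\|\X\|^2=\sum_{i=1}^n\lambda_i^{-1}\|v_i^T\X\|_2^2 .
\end{equation}
In particular, $\Psi(A)\circ(\Upsilon(A)\circ\X)=(\Upsilon\Psi)(A)\circ\X$. The optimality of block CG reads
\begin{equation}\label{opt}
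\|\R_\ell\|=\min_{\Upsilon\in\G_\ell}\|\Upsilon(A)\circ\R_0\| .
\end{equation}
We write $\R_m=\Phi_m(A)\circ\R_0$ with $\Phi_m\in\G_m$. The relation between $\Phi_m$ and the Ritz values is known; see, e.g., \cite{Sim}. We include a proof since we need the multiplicities.

\begin{prop}\label{prop:det}
$\det\Phi_m(\eta)=\prod_{i=1}^{ms}(1-\eta/\theta_i)$.
\end{prop}

\begin{proof}
Let $W=[\R_0,\dots,A^{m-1}\R_0]$, $H=W^TAW$, and $E^T=[\I,0,\dots,0]$. Let $N$ be the nilpotent matrix with blocks $\I$ on the first block superdiagonal, so that $W=\R_0E^T+AWN$. With $Z=H^{-1}W^T\R_0$ we have $\R_m=\R_0-AWZ$ and $H^{-1}W^TW=ZE^T+N$. The latter matrix has eigenvalues $1/\theta_i$. Since $\det(I-\eta N)=1$ and $E^T(I-\eta N)^{-1}=[\I,\eta\I,\dots,\eta^{m-1}\I]$,
\[
\prod_i(1-\eta/\theta_i)=\det(I-\eta N-\eta ZE^T)=\det\big(\I-\eta E^T(I-\eta N)^{-1}Z\big)=\det\Phi_m(\eta).\qedhere
\]
\end{proof}

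\section{\textit{A posteriori} bounds for block CG}
We first describe the comparison process and the factor in \eqref{claim}. Choose $k_1,k_2\ge0$ such that $k=k_1+k_2$ satisfies $1\le k\le ms$ and $k<n$. The deflated indices are
\[
J_1=\{1,\dots,k_1\},\qquad J_2=\{n-k_2+1,\dots,n\},\qquad J=J_1\cup J_2 .
\]
Let $Q$ have columns $v_l$, $l\in J$. The projector $\Pi=QQ^T$ commutes with $A$, so it is also orthogonal in the $A^{-1}$-inner product. The comparison process is block CG started from $\Rb_0=(I-\Pi)\R_m$. Its residuals are $\Rb_j=\Psi_j(A)\circ\Rb_0$, with $\Psi_j\in\G_j$.

Pair $\lambda_l$ with the Ritz value $\tau_l=\theta_l$ if $l\in J_1$, and with $\tau_l=\theta_{ms-n+l}$ if $l\in J_2$. Set
\[
f_l(\eta)=\frac{1-\eta/\lambda_l}{1-\eta/\tau_l}=\frac{\tau_l}{\lambda_l}\,\frac{\eta-\lambda_l}{\eta-\tau_l},
\qquad f=\prod_{l\in J}f_l ,
\]
where $f_l\equiv1$ if $\tau_l=\lambda_l$. The factor in \eqref{claim} is\footnote{Some indices of Ritz values are misprinted in \cite[(3.16)]{SST}, and \eqref{alpha} is the evident reading. Our counterexamples use only $k_1=1$, $k_2=0$, where the factor in \cite[Theorem 3.4]{SST} is unambiguous.}
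\begin{equation}\label{alpha}
\alpha=\max_{i\notin J_1}\prod_{l\in J_1}|f_l(\lambda_i)|\ \cdot\ \max_{i\notin J_2}\prod_{l\in J_2}|f_l(\lambda_i)| .
\end{equation}
The bound \eqref{claim} has content only if no pole is met in \eqref{alpha}, and we assume this.

\subsection{The bound holds only for block size one}\label{sec:false}
We begin with the case $s=1$. The result and its proof are those of \cite{SV}.

\begin{theorem}\label{thm:scalar}
If $s=1$, then \eqref{claim} holds for all $j\ge0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:det}, $\Omega=f\Phi_m$ belongs to $\G_m$ and vanishes at $\lambda_l$ for $l\in J$. Hence the $i$th eigencomponent of $(\Omega\Psi_j)(A)\R_0$ is zero for $i\in J$, and is $f(\lambda_i)v_i^T\Rb_j$ otherwise. Since $|f(\lambda_i)|\le\alpha$ for $i\notin J$, the result follows from \eqref{rows} and \eqref{opt}.
\end{proof}

The proof in \cite{SST} uses the same $\Omega$ for all $s$. But if $\theta_1\ne\lambda_1$, then $f_1\Phi_m$ is a polynomial only when $\Phi_m(\theta_1)$ is the {\em zero} matrix. By Proposition~\ref{prop:det}, this requires $\theta_1$ to be a Ritz value of multiplicity at least $s$. In general, $\Phi_m(\theta_1)$ is merely singular. The next theorem shows that this gap cannot be closed.

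\begin{theorem}\label{thm:false}
Let $s\ge2$ and $\varepsilon>0$, and take $m=k_1=1$, $k_2=0$. There are a diagonal s.p.d.\ matrix $A$ of order $2s+1$ and initial residuals $\R_0$, depending on $\delta>0$, such that:
\begin{itemize}
\item[(a)] the subspaces $K_\ell$ do not depend on $\delta$, and $\theta_1<\lambda_2$, $\alpha<1+\varepsilon$;
\item[(b)] $\R_0$, $\R_1$, and $\Rb_0$ have rank $s$, so neither process breaks down in the steps used;
\item[(c)] as $\delta\to0$, $\|\Rb_1\|\to0$ while $\|\R_2\|$ stays bounded away from zero.
\end{itemize}
Thus \eqref{claim} fails for $j=1$ and small $\delta$. It also fails with any other finite factor determined by $A$ and the subspaces $K_\ell$.
\end{theorem}

\begin{proof}
Let first $s=2$. For $t\ge1$ put $\rho=(t^2+3)/(t^2+1)$ and
\begin{equation}\label{family}
A=\diag(1,3,4,5,6),\quad b=(\rho t,\rho,4,5,6)^T,\quad x=(t,1,1,1,1)^T,\quad \R_0=[\,b,\ \delta x\,].
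\end{equation}
The subspaces $K_\ell$ do not depend on $\delta$. We have $1\le\theta_1\le x^TAx/x^Tx=(t^2+18)/(t^2+4)$. So for large $t$, which we fix, $\theta_1<3$ and $\alpha=2\theta_1/(3-\theta_1)<1+\varepsilon$. This is (a).

The vector
\[
r=b-Ax=\frac{2t}{t^2+1}\,(1,-t,0,0,0)^T
\]
is orthogonal to $b$ and $x$, so it is the first column of $\R_1$. The first column of $\Rb_0$ is therefore an eigenvector of $A$, and the first column of $\Rb_1$ is zero. Neither a step of block CG nor the projector $I-\Pi$ increases the norm of a column. Hence $\|\Rb_1\|\le\delta\|x\|$.

Put $w=b-\rho x=(0,0,4-\rho,5-\rho,6-\rho)^T$. Then $K_2$ is spanned by $r$, $x$, $w$, $Aw$. The last three entries of $c_1x+c_2w+c_3Aw$ are the values of $c_1+(c_2+c_3\eta)(\eta-\rho)$ at $\eta=4,5,6$. They all vanish only if $c_1=c_2=c_3=0$. It follows that $\dim K_2=4$, and that the vectors of $K_2$ whose last three entries vanish are the multiples of $r$. Since $r$ is not an eigenvector, $A^{-1}r\notin K_2$. The first column of $\R_2$ is the shortest vector in $b+AK_2=r+AK_2$, so it is nonzero and independent of $\delta$. This proves (c).

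For (b), note that $\R_0$ has rank two, and that $\R_1=\R_0-A\R_0\mathcal{D}$ with the nonsingular matrix $\mathcal{D}=(\R_0^TA\R_0)^{-1}\R_0^T\R_0$. Thus $K_2=K_1+\ran\R_1$, and $\R_1$ has rank two. If $\Rb_0c=0$, then $\R_1c$ is a multiple of $v_1$ orthogonal to $x$. So $\R_1c=0$, and $c=0$.

For $s>2$, append $s-2$ diagonal blocks $\diag(4,5)$ to $A$. For each of them, give $\R_0$ a new column equal to $\delta(1,1)^T$ in that block and zero elsewhere. Both processes decouple. The new Ritz values equal $9/2$, the factor $\alpha$ is unchanged, and the new columns of $\R_1$ and $\Rb_0$ are nonzero. The new columns of $\Rb_1$ are $O(\delta)$.
\end{proof}

\subsection{A bound with the same factor}
In this section we keep $\alpha$. The undeflated eigenvalues lie in $[\mu,\nu]$, where $\mu=\lambda_{k_1+1}$ and $\nu=\lambda_{n-k_2}$. We assume the separation condition
\begin{equation}\label{sep}
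\tau_l<\mu\quad(l\in J_1),\qquad\qquad \tau_l>\nu\quad(l\in J_2).
\end{equation}
For $k_1=1$ and $k_2=0$, it says that $\theta_1<\lambda_2$. By \eqref{interlace} and \eqref{sep}, $f_l$ is positive and nonincreasing on $[\mu,\infty)$ for $l\in J_1$. It is positive and nondecreasing on $(0,\nu]$ for $l\in J_2$. Therefore
\begin{equation}\label{alphasep}
\alpha=\prod_{l\in J_1}f_l(\mu)\prod_{l\in J_2}f_l(\nu).
\end{equation}

Let the columns of $Y$ be the Ritz vectors belonging to $\tau_l$, $l\in J$. The following lemma shows that $\alpha$ controls the angle between $\ran(AY)$ and $\ran Q$. For $k=1$ it is a form of Eckart's inequality \cite{Eck}; see \cite{KA} for other relations between Ritz values and principal angles.

\begin{lemma}\label{lem:angle}
If \eqref{sep} holds, then $\|u\|^2\le\alpha\|\Pi u\|^2$ for all $u\in\ran(AY)$.
\end{lemma}

\begin{proof}
Let $\Lambda=Q^TAQ$, $\Theta=Y^TAY$, and $C=Q^TY$. The first two matrices are diagonal, with entries $\lambda_l$ and $\tau_l$. The function
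\[
g(\eta)=\max(\mu-\eta,0)-\max(\eta-\nu,0)
\]
vanishes on $[\mu,\nu]$ and satisfies $\mu-\eta\le g(\eta)\le\nu-\eta$. By the first property, $S=Y^Tg(A)Y$ equals $C^Tg(\Lambda)C$. Partition $S$ and $\Theta=\diag(\Theta_1,\Theta_2)$ according to $J_1$ and $J_2$, omitting empty blocks. By the second property,
\[
S_{11}\succeq\mu I-\Theta_1\succ0,\qquad -S_{22}\succeq\Theta_2-\nu I\succ0 .
\]
Taking a Schur complement, we obtain
\[
(\det C)^2\,|\det g(\Lambda)|=\det S_{11}\,\det\big(S_{12}^TS_{11}^{-1}S_{12}-S_{22}\big)\ge|\det g(\Theta)| .
\]
By \eqref{alphasep}, this says that $M=\Lambda^{1/2}C\Theta^{-1/2}$ satisfies $(\det M)^2\ge1/\alpha$. For $u=AY\Theta^{-1/2}c$ we have $\|u\|=\|c\|_2$ and $\|\Pi u\|=\|Mc\|_2$. Hence no singular value of $M$ exceeds one, and so the smallest is at least $|\det M|\ge\alpha^{-1/2}$.
\end{proof}

In particular, $Q^TAY$ is nonsingular. We can thus remove the components of $\R_m$ in $\ran Q$ by a correction from $AK_m$, which block CG is free to use. Corrections of this kind also underlie the bounds in \cite{SS}.

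\begin{theorem}\label{thm:factor}
Assume \eqref{sep}, and let $\Rh_j$ be the residuals of block CG started from
\[
\Rh_0=\R_m-AY(Q^TAY)^{-1}Q^T\R_m .
\]
Then $\Pi\Rh_0=0$ and, for all $j\ge0$,
\begin{equation}\label{main}
\|\R_{m+j}\|\le\|\Rh_j\|,\qquad\qquad \|\Rh_0-\Rb_0\|\le(\alpha-1)\|\Rb_0\| .
\end{equation}
\end{theorem}

\begin{proof}
Clearly $Q^T\Rh_0=0$. The columns of $\Rh_0-\R_0$ lie in $AK_m$, so $\Rh_0=\Omega(A)\circ\R_0$ for some $\Omega\in\G_m$. By \eqref{opt},
\begin{equation}\label{anypsi}
\|\R_{m+j}\|\le\|(\Omega\Psi)(A)\circ\R_0\|=\|\Psi(A)\circ\Rh_0\|\qquad\text{for every }\Psi\in\G_j .
\end{equation}
Minimizing over $\Psi$ gives the first inequality.

Let $r$, $\bar r$, $\hat r$ be corresponding columns of $\R_m$, $\Rb_0$, $\Rh_0$. Then $u=r-\hat r$ lies in $\ran(AY)$, with $\Pi u=\Pi r$ and $\bar u:=(I-\Pi)u=\bar r-\hat r$. Since $r$ is orthogonal to $K_m$, we have $0=r^TA^{-1}u=\|\Pi u\|^2+\bar r^TA^{-1}\bar u$. By Lemma~\ref{lem:angle} and the Cauchy--Schwarz inequality,
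\[
\|\bar u\|^2\le(\alpha-1)\|\Pi u\|^2\le(\alpha-1)\|\bar r\|\,\|\bar u\| .
\]
Thus $\|\bar r-\hat r\|\le(\alpha-1)\|\bar r\|$. Square and sum over the columns.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{sep}. For all $j\ge0$,
\begin{align}
\|\R_{m+j}\|&\le\|\Rb_j\|+(\alpha-1)\,\max_{i\notin J}\|\Psi_j(\lambda_i)\|_2\,\|\Rb_0\|,\label{additive}\\
\|\R_{m+j}\|&\le2\alpha\left(\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu}\right)^{j}\|\Rb_0\| .\label{cheb}
\end{align}
In particular, \eqref{claim} holds for $j=0$.
\end{corollary}

\begin{proof}
If $\Pi\X=0$, then $\|\Psi(A)\circ\X\|\le\max_{i\notin J}\|\Psi(\lambda_i)\|_2\|\X\|$ by \eqref{rows}. For \eqref{additive}, take $\Psi=\Psi_j$ in \eqref{anypsi}, write $\Rh_0=\Rb_0+(\Rh_0-\Rb_0)$, and use \eqref{main}. For \eqref{cheb}, use $\|\Rh_0\|\le\alpha\|\Rb_0\|$ and take $\Psi=p\I$. Here $p$ is the scaled Chebyshev polynomial, which has degree at most $j$, satisfies $p(0)=1$, and obeys $|p|\le2\big((\sqrt\nu-\sqrt\mu)/(\sqrt\nu+\sqrt\mu)\big)^j$ on $[\mu,\nu]$; see, e.g., \cite[Section 6.11]{Saad}.
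\end{proof}

The right hand side of \eqref{claim} is $\|\Rb_j\|+(\alpha-1)\|\Rb_j\|$. So \eqref{additive} differs from it in one place: in the second term, $\|\Rb_j\|$ is replaced by its usual upper bound. The estimate \eqref{cheb} is what one would have deduced from \eqref{claim}, and it is the usual quantitative form of superlinear convergence.

\subsection{A bound with the same comparison process}
We now keep $\Rb_j$, drop \eqref{sep}, and repair the proof of Theorem~\ref{thm:scalar}. A simple root of the determinant of a matrix polynomial can be moved only along a null vector, by a rank-one rational factor. This is a known device for shifting latent roots; see, e.g., \cite{BM}. We choose the factor so that it also removes one eigencomponent.

Fix $j$ and start with $\Xi=\Phi_m\Psi_j$. For each $l\in J$, in increasing order, choose $d_l\ne0$ with $\Xi(\tau_l)d_l=0$, and put $h_l^T=v_l^T\R_0\,\Xi(\lambda_l)$. Let
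\[
\mathcal{P}_l=\frac{d_lh_l^T}{h_l^Td_l}\ \ \text{if }h_l\ne0,\qquad
\mathcal{P}_l=\frac{d_ld_l^T}{d_l^Td_l}\ \ \text{if }h_l=0,\qquad
\mathcal{F}_l(\eta)=\I-\mathcal{P}_l+f_l(\eta)\mathcal{P}_l ,
\]
and replace $\Xi$ by $\Xi\mathcal{F}_l$. The construction is {\em nondegenerate} if $h_l^Td_l\ne0$ whenever $h_l\ne0$. This is automatic for $s=1$. Let $\mathcal{F}$ be the product of the $\mathcal{F}_l$ in the order of construction.

\begin{theorem}\label{thm:process}
Assume that no $\tau_l$ is an eigenvalue of $A$. Then a vector $d_l$ exists at each step. If the construction is nondegenerate, then $\det\mathcal{F}=f$ and
\begin{equation}\label{beta}
\|\R_{m+j}\|\le\beta\,\|\Rb_j\|,\qquad \beta=\max_{i\notin J}\|\mathcal{F}(\lambda_i)\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
We show that three properties hold at every stage:
\begin{itemize}
\item[(i)] $\Xi\in\G_{m+j}$;
\item[(ii)] $v_l^T\R_0\,\Xi(\lambda_l)=0$ for all $l$ already treated;
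\item[(iii)] $\det\Xi$ is divisible by the product of $1-\eta/\tau_l$ over the $l\in J$ not yet treated.
\end{itemize}
They hold at the start by Proposition~\ref{prop:det}. At step $l$, the vector $d_l$ exists by (iii). The polynomial $\Xi\mathcal{P}_l$ vanishes at $\tau_l$, so $f_l\Xi\mathcal{P}_l$ is a polynomial of degree at most $m+j$. Together with $\mathcal{F}_l(0)=\I$, this preserves (i). We have $h_l^T\mathcal{F}_l(\lambda_l)=h_l^T(\I-\mathcal{P}_l)=0$, and $\mathcal{F}_l$ has no pole at an eigenvalue, so (ii) is preserved. Since $\mathcal{P}_l$ is a projector of rank one, $\det\mathcal{F}_l=f_l$, which preserves (iii).

At the end, $\Xi=\Phi_m\Psi_j\mathcal{F}$. The row $v_i^T(\Xi(A)\circ\R_0)$ is zero for $i\in J$, and is $v_i^T\Rb_j\,\mathcal{F}(\lambda_i)$ otherwise. Now use \eqref{rows} and \eqref{opt}.
\end{proof}

For $s=1$ we have $\mathcal{F}=f$ and $\beta\le\alpha$. For $s\ge2$, the factor $\alpha$ bounds the determinant of $\mathcal{F}(\lambda_i)$, whereas the argument requires its norm. In the basic case $k_1=1$, $k_2=0$, $\theta_1<\lambda_2$, we have $1\le f_1(\lambda_i)\le\alpha$ for $i>1$, and so
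\[
\beta\le1+\|\mathcal{P}_1\|_2\,(\alpha-1).
\]
Thus \eqref{claim} is recovered in this case when the projector $\mathcal{P}_1$ is orthogonal. In general, $\beta$ depends on $j$ and on the scaling of the columns of $\R_0$. By Theorem~\ref{thm:false}, some dependence on this scaling is unavoidable.

\section{Numerical examples}\label{sec:examples}
All three examples have $s=2$, $k_1=1$, and $k_2=0$.

\begin{example}\label{ex:one}
This example shows that \eqref{claim} already fails for moderate data. Take $t=1$ and $\delta=1/3$ in \eqref{family}, so that $A=\diag(1,3,4,5,6)$ and
\[
\R_0=\begin{bmatrix}2&1/3\\2&1/3\\4&1/3\\5&1/3\\6&1/3\end{bmatrix},\quad
\R_1=\begin{bmatrix}1&206/1161\\-1&-156/1161\\0&-81/1161\\0&-38/1161\\0&69/1161\end{bmatrix},\quad
\Phi_1(\eta)=\I-\eta\begin{bmatrix}0&-32/1161\\3&245/387\end{bmatrix}.
\]
The $(1,1)$ entry of $\Phi_1$ is identically one, so $f_1\Phi_1$ is not a polynomial. The Ritz values are the roots of $32\eta^2-245\eta+387$, which is negative at $9/4$. Hence $\theta_1<9/4$ and $\alpha<6$.

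The first column of $\Rb_1$ is zero. To bound the second, delete the $v_2$ component of the second column of $\Rb_0$ and apply $I-A/5$. This gives
\[
\|\Rb_1\|^2\le\frac{81^2/4+69^2/6}{25\cdot1161^2}<\Big(\frac{10}{1161}\Big)^2 .
\]
The vector $z=(-1,-1,12,-16,6)^T$ is orthogonal to the columns of $\R_0$ and $A\R_0$. So the first column $r_2$ of $\R_2$ satisfies $z^TA^{-1}r_2=z^TA^{-1}(1,-1,0,0,0)^T=-2/3$. As $\|z\|^2=1418/15$, the Cauchy--Schwarz inequality yields $\|r_2\|^2\ge10/2127$. Therefore
\[
\|\R_2\|>0.068>0.052>\alpha\|\Rb_1\| .
\]
\end{example}

\begin{example}
Here we show that \eqref{sep} cannot be dropped from Corollary~\ref{cor}, even for $j=0$. Let $A=\diag(1,2,4,5)$, and let $\R_0$ have columns $(1,0,0,10)^T$ and $\delta(0,1,1,0)^T$. For $m=1$ the Ritz values are $3$ and $501/101$, so $\alpha=9$. The first column of $\R_1$ is a fixed nonzero multiple of $(10,0,0,-1)^T$, and the second is $O(\delta)$. Hence $\|\R_1\|/\|\Rb_0\|\to\sqrt{501}>\alpha$ as $\delta\to0$.
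\end{example}

\begin{example}
Requiring orthonormal initial residuals does not rescue \eqref{claim}. With $A$ and $\R_0$ from Example~\ref{ex:one} and small $\epsilon>0$, let
\[
A'=\begin{bmatrix}A&\epsilon\R_0\\ \epsilon\R_0^T&7\I\end{bmatrix},\qquad \R_0'=\begin{bmatrix}0\\ \I\end{bmatrix}.
\]
Then $K'_{\ell+1}=K_\ell\oplus\mathbb{R}^2$, and $-7\R_1'/\epsilon$ is $\R_0$ padded with zeros. As $\epsilon\to0$, the blocks $-7\R'_{\ell+1}/\epsilon$ tend to $\R_\ell$ padded with zeros, and the factor $\alpha'$ for $m=2$ tends to $\alpha$. Since $\lambda_1$ is simple and $\Rb_0$ has full rank, $7\|\Rb_1'\|/\epsilon$ tends to $\|\Rb_1\|$. So for small $\epsilon$, \eqref{claim} fails for $A'$ and $\R_0'$ with $m=2$ and $j=1$.
\end{example}

\section{Conclusions}
The spectral bound \eqref{claim} holds for CG and fails for block CG with every block size $s\ge2$. The reason is that deflation can make one combination of the residual columns much easier for the comparison process than for the true one, and the Ritz values do not register the weight of that combination.

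The explanation of superlinear convergence proposed in \cite{SST} survives in a modified form. Under the separation condition \eqref{sep}, block CG converges at least at the Chebyshev rate of the deflated spectrum, with the factor $\alpha$. Under the hypotheses of Theorem~\ref{thm:process}, it is also bounded by the original comparison process, with the factor $\beta$ in place of $\alpha$.

\end{document}
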